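# Statistically Secure Rational Reconstruction and Integer GCD in Almost Constant Rounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Several protocols for privacy-preserving regression compute an exact model modulo a large integer and decode it by rational reconstruction, a form of Euclid's algorithm. Because this step is sequential, it is either run in the clear or avoided. We show that it can be run on secret-shared values in almost constant rounds, with statistical security.

For every $r$, we give $O(r)$-round protocols of cost $\mathrm{poly}(n,r)$ and error $n^{-r}$ on $n$-bit inputs for rational reconstruction, the full extended Euclidean algorithm, lattice reduction in fixed dimension, and factoring degree-$d$ polynomials modulo a public prime $p>d^3$. Any unbounded number of rounds therefore gives negligible error, although to our knowledge none of these problems is known to be in NC. The protocols use a fixed number of semi-honest servers, with either an honest majority or ideal oblivious transfer.

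Our main tool is a compiler that opens a leaky masked instance at a secret time, then uses its solution to craft dummy instances that cancel the leakage. The polynomial costs are large, and we make no claim of practical efficiency.

## KEYWORDS

Secure multiparty computation, round complexity, rational reconstruction, greatest common divisor, instance hiding

## 1 INTRODUCTION

Secure computation is expensive on long chains of dependent operations, since each link usually costs a round of interaction. Sometimes the chain can be bypassed by masking. The parties randomize the secret instance, open it, solve it in the clear, and remove the mask from the solution [4]. Giacomelli et al. [16] solve ridge regression this way. Akavia, Galili, Shaul, Weiss and Yakhini [3] build on it in SIR, their protocol for sparse regression.

SIR meets two limits of this method. First, its mask hides a matrix only if that matrix is invertible [3, Remark 8.2]. A mask conceals an instance within its orbit, so it leaks when there are several orbits.

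Second, the solution is a residue modulo a large integer $N$. Turning the residue into a fraction requires *rational reconstruction* [29]. Akavia et al. identify this sequential step as a bottleneck under encryption, and design their scaled ridge protocol to avoid it [3, Sections 2.2 and 2.6].

Behind the second limit lies an old question. Rational reconstruction is Euclid's algorithm stopped halfway, and whether integer GCD is in NC is a long-standing open problem [19]. Garbled circuits give constant rounds under computational assumptions [6]. Without such assumptions, the known general protocols of polynomial cost use a number of rounds that grows with circuit depth. Must an unconditionally secure protocol for Euclid's algorithm follow its long chain of divisions?

We show that it need not. The solution comes from addressing the first limit: we give a secure way to use masks that leak.

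### 1.1 Our Contribution

**Protocols (Theorem 5.2).** We treat four problems, with secret-shared inputs and outputs:

- rational reconstruction, under the usual uniqueness bound;
- the entire extended Euclidean algorithm, and hence GCDs, Bézout coefficients and continued fractions;
- shortest vectors and reduced bases of lattices in any fixed dimension;
- factoring monic polynomials of degree $d$ modulo a public prime $p>d^3$.

Each protocol has $O(r)$ rounds, cost $\mathrm{poly}(n,r)$ and statistical error $n^{-r}$, for worst-case inputs. For example, $O(\log^* n)$ rounds give negligible error, and $O(1+\kappa/\log n)$ rounds give error $2^{-\kappa}$.

**Threat model.** The number of servers is fixed. The adversary is semi-honest and computationally unbounded. It controls a minority of the servers, or any proper subset if ideal oblivious transfer (OT) is available.

**A general compiler (Theorem 5.1).** All four results follow from one theorem. It needs a mask whose output looks like a $1/\mathrm{poly}$ fraction of some input-independent distribution, where that fraction can be recognized once the answer is known. The mask alone may be completely insecure.

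**A limit on generic compilers (Proposition 7.1).** In a black-box model, opening $T$ instances in each of $r$ phases forces error at least $(T+1)^{-r}/2$. The form of our tradeoff is thus inherent in that model.

### 1.2 Comparison to Prior Work

Constant-round unconditional protocols are known for branching programs [20], linear algebra [14] and *polynomial* GCD [25]. These problems are all in NC. Some number-theoretic problems not known to be in NC also have such protocols or encodings, because they admit masks with essentially no leakage. Examples are inversion modulo a public prime [4] and inversion of a public prime modulo a shared integer [12]; see also [2].

For two secret integers, Schoenmakers and Segers [27] compute the extended GCD with linearly many sequential iterations. The parallel algorithm of Chor and Goldreich [13] takes time $O(n/\log n)$. We know of no earlier unconditional protocol of polynomial cost for integer GCD or rational reconstruction with even $n^{1-\Omega(1)}$ rounds. The regression protocols [3, 8, 16] either reconstruct in the clear or work with the adjugate and determinant instead.

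### 1.3 Paper Organization

Section 2 explains the ideas, and Sections 3–4 give the tools and the model. Sections 5–6 present the protocols. Section 7 proves the black-box lower bound. Security and complexity are analyzed in Sections 8–9. Section 10 returns to regression, and Section 11 concludes.

## 2 OVERVIEW OF OUR TECHNIQUES

### 2.1 Cancelling Leakage

Suppose the masked version of $x$ is uniform on a subset $\Omega_x$ of density $1-\varepsilon$ in a fixed set $\Omega$. Opening it gives error $\varepsilon$. Suppose also that solving it tells the servers, in shared form, what $\Omega_x$ is.

Consider $r$ independent uniform elements of $\Omega$, and let $\tau$ be the *last* position whose element lies in $\Omega_x$. Such a position exists except with probability $\varepsilon^r$, and its distribution does not depend on $x$. Given $\tau$:

- the earlier elements are uniform on $\Omega$;
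- element $\tau$ is uniform on $\Omega_x$;
- the later elements are uniform on $\Omega\setminus\Omega_x$.

The servers can generate the sequence in exactly this order. They choose $\tau$ secretly, open dummies until time $\tau$, and then open the real instance. They need to know $\Omega_x$ only after time $\tau$, and by then they do. The error drops from $\varepsilon$ to $\varepsilon^r$.

Our masks cover only a small fraction $\alpha$ of the dummy distribution. We reduce to the case above by planting the real instance in a large batch of dummies.

### 2.2 Our Masks

Rational reconstruction is a shortest vector problem in the plane. We apply a random well-conditioned linear map to the lattice and open random generators of the image. A reduced basis of the image pulls back to an almost reduced basis of the original lattice. The opened lattice reveals the approximate lengths of the reduced basis vectors. In fixed dimension, however, there are only polynomially many possibilities for their bit lengths, so a dummy can guess them.

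For a polynomial $g$, we open characteristic polynomials of random elements of $\mathbb F_p[X]/(g)$. These reveal only how many irreducible factors of each degree $g$ has. We blur those counts with dummy factors.

### 2.3 Comparison to Prior Techniques

Querying a solver on a randomized instance is instance hiding [1]. Our condition on masks strengthens Levin's domination [22]. A secret, geometrically distributed special round appears in the fair protocols of Gordon et al. [18], and marking a common component of two distributions is the splitting technique of [26]. Dummy padding is a standard way to obtain differentially private leakage [24]. Parallel reductions between Euclid's algorithm and planar integer problems appear in [28].

Amplification of non-interactive randomized encodings is studied in [15]. Our compiler relies on interaction, since the answer to the leaky query determines the later queries that cancel its leakage.

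## 3 PRELIMINARIES

**Notation.** We write $[r]=\{1,\dots,r\}$ and use $|v|$ for Euclidean length. Distance between distributions is total variation distance. The parameter $\kappa$ controls auxiliary errors. All variable-length objects are padded to a public length.

### 3.1 Shallow Maps

A randomized map is *shallow* if it has circuits of constant depth and polynomial size, constructible in polynomial time, over the following gates:

1. a function whose output bits have polynomial-size branching programs, which includes $\mathrm{NC}^1$ and logarithmic space;
2. the determinant of an integer matrix;
3. on input $Z\ge1$, a uniform element of $\{0,\dots,Z-1\}$;
4. inversion modulo a public prime, with $0\mapsto0$.

Malformed inputs give a default output. Shallow maps are closed under polynomially many parallel uses and constantly many sequential uses.

The following operations are shallow:

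- integer arithmetic, including division with remainder and iterated products [5];
- arithmetic and comparison of unreduced fractions;
- sorting, selection, and tossing coins of rational bias;
- characteristic polynomials, and iterated products, division and GCD of polynomials over a public prime field, by their reductions to determinants [9].

**Fact 3.1.** *In either setting of Section 4, a shallow map can be securely evaluated on shared inputs in $O(1)$ rounds, with error $2^{-\kappa}$ and cost polynomial in its size and $\kappa$. Each output is either opened or freshly shared.*

This fact collects known protocols. Branching programs over finite rings have perfect degree-three randomized encodings [20], which can be evaluated using [7] or [17]. That handles gate 1 and determinants modulo small primes [23]. Chinese remaindering then gives gate 2. For gate 3, reduce a sufficiently long shared random integer modulo $Z$. For gate 4, secretly replace zero by one, open the product with a random unit, invert it in the clear, and unmask [4].

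### 3.2 Lattices

Bases are written as columns. The *defect* of a basis $b_1,\dots,b_j$ of $\Lambda$ is $\prod_i|b_i|/\det\Lambda$. An LLL-reduced basis is computable in polynomial time and has defect at most $2^{j^2}$ [21].

The *canonical basis* $H=(h_1,\dots,h_j)$ of a lattice $\Lambda\subset\mathbb Q^m$ is defined recursively. The vector $h_1$ is the lexicographically first shortest nonzero vector. The projections of $h_2,\dots,h_j$ orthogonally to $h_1$ form the canonical basis of the projected lattice, and $\langle h_i,h_1\rangle/|h_1|^2\in[-1/2,1/2)$ for $i\ge2$.

These conditions determine $H$ uniquely. It is Hermite–Korkine–Zolotarev reduced, and hence LLL-reduced. In rank two, $|h_2|^2\le(\det\Lambda/|h_1|)^2+|h_2|^2/4$, so

$$|h_1||h_2|\le(2/\sqrt3)\det\Lambda. \tag{1}$$

## 4 PROBLEM STATEMENT

A fixed number of servers communicate over private channels. They hold XOR shares of a valid input $x$ to a function $f$. A static, semi-honest, computationally unbounded adversary corrupts a *permissible* set of servers. In the first setting, any strict minority is permissible. In the second, the servers have ideal OT and any proper subset is permissible. The second setting includes two non-colluding servers.

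**Definition 4.1 (Secure computation).** A protocol *computes $f$ with error $\delta$* if every permissible set $I$ has a probabilistic polynomial-time simulator such that, for every sharing of a valid $x$, the following pairs are within distance $\delta$:

- the view of $I$, together with the outputs of all servers;
- the simulator's output given only the input and output shares of $I$, together with the output shares of all servers, where these form a fresh sharing of $f(x)$.

**Definition 4.2 (Dominated mask).** Let $n$ be the size parameter of $f$. A *dominated mask* for $f$ consists of shallow maps $\mathsf{Mask},\mathsf{Unmask},\mathsf{Dummy},\mathsf{Mark}$, a probabilistic polynomial-time algorithm $\mathsf{Solve}$, and an efficiently computable public rational $\alpha\ge1/\mathrm{poly}(n,\kappa)$. For every valid $x$, we require the following.

**(M1)** If $(q,\sigma)\leftarrow\mathsf{Mask}(x)$, then $\mathsf{Unmask}(\sigma,\mathsf{Solve}(q))=f(x)$ except with probability $2^{-\kappa}$. We call $q$ a *real query* and denote its distribution by $P_x$.

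**(M2)** If $(q,w)\leftarrow\mathsf{Dummy}$, then for every string $q_0$,

$$\Pr[q=q_0\text{ and }\mathsf{Mark}(f(x),w)=1]=\alpha P_x(q_0).$$

Thus a dummy is marked with probability $\alpha$, and a marked dummy is distributed as a real query. Only queries are ever opened. The state $\sigma$ and the tag $w$ stay shared.

## 5 THE CANCELLATION PROTOCOL

Fix a dominated mask and $\varepsilon\le1/2$ with $1/\varepsilon$ an integer. Set

$$T=\left\lceil\frac{\kappa+1/\alpha}{\alpha^2\varepsilon^2}\right\rceil,\qquad \Theta=\frac{\alpha T}{1-\varepsilon}.$$

A *plain batch* consists of $T$ independent dummies. A *planted batch* is a plain batch in which a uniformly chosen position is replaced by a real query. To *screen* a plain batch against a value $y$, run $\mathsf{Mark}(y,\cdot)$ independently on its tags and count the number $M$ of marks. Accept with probability $\min(1,M/\Theta)$, and reject otherwise.

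> **Figure 1: The cancellation protocol.**
>
> **Input:** shares of $x$. **Output:** shares of $f(x)$.
>
> 1. Sample a shared $\tau\in[r]$ with $\Pr[\tau=1]=\varepsilon^{r-1}$ and $\Pr[\tau=j]=(1-\varepsilon)\varepsilon^{r-j}$ for $j\ge2$. Initialize a shared $y$ to a default value.
> 2. For each phase $j=1,\dots,r$:
>    - **Prepare a batch.** If $j<\tau$, use a plain batch. If $j=\tau$, use a planted batch. If $j>\tau$, screen $\kappa/\varepsilon$ independent plain batches against $y$ and use the first rejected one, or a default batch if none is rejected.
>    - **Solve.** Open the $T$ queries. The first server runs $\mathsf{Solve}$ on each and announces the answers.
>    - **Update.** If $j=\tau$, apply $\mathsf{Unmask}$ to the answer at the planted position and store the result in $y$.
> 3. Output a fresh sharing of $y$.
>
> All shared computations use Fact 3.1. Every branch is evaluated in every phase, and the required result is selected secretly.

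**Theorem 5.1 (Compiler).** *Suppose $f$ has a dominated mask. For every $r\ge1$ and a suitable $\kappa=O(r\log(1/\varepsilon))$, Figure 1 computes $f$ with error $2\varepsilon^r$ in either semi-honest setting of Section 4. It uses $O(r)$ rounds and $\mathrm{poly}(n,r,1/\varepsilon)$ time and communication.*

**Theorem 5.2 (Main theorem).** *Let $n\ge2$ and $r\ge1$. In either semi-honest setting of Section 4, each function below can be computed with error $n^{-r}$, in $O(r)$ rounds and with $\mathrm{poly}(n,r)$ time and communication.*

1. ***Lattice reduction.*** *For fixed $m$, given a nonsingular $m\times m$ matrix $B$ of $n$-bit integers, output the canonical basis of $B\mathbb Z^m$. The constants and the polynomial depend on $m$.*
2. ***Rational reconstruction.*** *Given integers $0\le z<N<2^n$ and $U,V\ge1$ with $2UV<N$, output the coprime pair $(u,v)$ with $|u|\le U$, $1\le v\le V$ and $u\equiv vz\pmod N$, assuming that it exists.*
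3. ***Euclid's algorithm.*** *Given $1\le b\le a<2^n$, output all quotients, remainders and Bézout cofactors of the extended Euclidean algorithm.*
4. ***Factoring.*** *Given a monic $g\in\mathbb F_p[X]$ of degree $d$, where $p>d^3$ is a public prime and $d\log_2p\le n$, output its sorted monic irreducible factors with their multiplicities.*

Both theorems are proved in Sections 8 and 9.

## 6 THE MASKS: FULL DESCRIPTION

### 6.1 Lattices

Let $\Lambda=B\mathbb Z^m$ and $\Delta=|\det B|$, and let $H$ be the canonical basis of $\Lambda$. Define

$$\mathcal G=2mI+[-1,1)^{m\times m},\qquad S(B)=\{C\in\mathbb Z^{m\times m}:CB^{-1}\in\mathcal G\}.$$

Every matrix in $\mathcal G$ has its singular values in $[m,3m]$. Let $D_0=2^{O(n)}$ be a public upper bound on $(3m)^m\Delta$, and put $t=\kappa+\lceil m\log_2D_0\rceil$.

For an integer matrix $C$, the procedure $\mathsf{Publish}(C)$ computes $D=|\det C|$. If $D=0$, it returns $\bot$. Otherwise it returns $D$ and the vectors $Cz_1,\dots,Cz_t \bmod D$, for independent uniform $z_i\in\{0,\dots,D-1\}^m$.

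For $a\in\mathbb N^m$, let $\mathrm{Box}(a)$ be the set of integer matrices whose $i$th column lies in $[-2^{a_i},2^{a_i})^m$. Let $a_i^*$ be the least integer with $2^{a_i^*}>3m|h_i|$. Since $1\le|h_i|\le2^{m^2}\Delta$, we have $a^*\in[A]^m$ for a public $A=O(n)$. Finally, put

$$\beta=\frac{(2^m\Delta)^m}{|\mathrm{Box}(a^*)|},\qquad \beta_0=\left((6m)^m2^{m^2}\right)^{-m}.$$

> **Figure 2: The lattice mask, with $\alpha=\beta_0A^{-m}$.**
>
> - $\mathsf{Mask}$: Sample $C$ uniformly from $S(B)$. The query is $\mathsf{Publish}(C)$, and the state is $(B,C)$.
> - $\mathsf{Solve}$: Return an LLL-reduced basis $C'$ of the lattice generated by $D\mathbb Z^m$ and the published vectors. On $\bot$, return a default value.
> - $\mathsf{Unmask}$: Compute $BC^{-1}C'$ and convert it to the canonical basis by Lemma 8.3.
> - $\mathsf{Dummy}$: Sample $a\in[A]^m$ and then $W\in\mathrm{Box}(a)$ uniformly. The query is $\mathsf{Publish}(W)$, and the tag is $(a,W)$.
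> - $\mathsf{Mark}(H,(a,W))$: If $a=a^*$ and $W\in S(H)$, return $1$ with probability $\beta_0/\beta$. In all other cases return $0$.

### 6.2 Polynomials

Let $g$ be monic and squarefree of degree $d$. Let $c_i$ be its number of irreducible factors of degree $i$, and let $c=(c_1,\dots,c_d)$. Write $\chi(\theta)$ for the characteristic polynomial, over $\mathbb F_p$, of multiplication by $\theta$.

For a nonnegative vector $w\in\mathbb Z^d$, define a distribution $\Gamma_w$ as follows. Draw $w_i$ independent uniform elements of $\mathbb F_{p^i}$ for each $i$, and multiply all their characteristic polynomials. The fields are represented by public irreducible polynomials $\phi_1,\dots,\phi_d$. Put $k=\kappa+1$.

> **Figure 3: The polynomial mask, with $\alpha=(d/(d+1))^d\ge1/e$.**
>
> - $\mathsf{Mask}$: Sample independent uniform $\theta_1,\dots,\theta_k\in\mathbb F_p[X]/(g)$ and $u\in\{0,\dots,kd^2-1\}^d$. The query is $\prod_j\chi(\theta_j)$ times a sample of $\Gamma_u$. The state is $(g,\theta_1,\dots,\theta_k)$.
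> - $\mathsf{Solve}$: List the distinct monic irreducible factors $\pi$ of the query, with failure probability at most $2^{-k}$ [11].
> - $\mathsf{Unmask}$: For each $j$, list the nonconstant polynomials $\gcd(g,\pi(\theta_j))$ as $\pi$ ranges over the answer. Output a longest list, sorted.
> - $\mathsf{Dummy}$: Sample a uniform tag $w\in\{0,\dots,kd^2+kd-1\}^d$ and a query from $\Gamma_w$.
> - $\mathsf{Mark}$: Read $c$ from the factorization. Return $1$ exactly when $w-kc\in\{0,\dots,kd^2-1\}^d$.

## 7 ON THE NECESSITY OF SEVERAL PHASES

A generic compiler of this kind cannot achieve negligible error with constantly many phases and polynomial batches. We show this in the following model.

There is a secret bit $x$. A protocol can create dummy tokens of color $0$ or $1$, and real tokens of color $x$. In each phase it opens at most $T$ tokens and learns their colors. It has no other access to $x$. The adversary sees $Y_j$, the number of tokens of color $1$ opened in phase $j$. Figure 1 operates in this model with $\alpha=1/2$.

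**Proposition 7.1.** *Suppose an $r$-phase token protocol outputs $x$ with probability at least $1-\delta$ for both values of $x$. Suppose also that the adversary's view is within distance $\delta$ of a distribution independent of $x$. Then $\delta\ge(T+1)^{-r}/2$.*

*Proof.* Run the protocol on $x=0$ and $x=1$ with the same coins. Its choices agree up to and including the first phase in which it opens a real token. Let $p_j$ be the probability that this phase is at most $j$, so $p_0=0$.

Consider the value of $Y_j$ under $x=1$ minus its value under $x=0$. It is at least $1$ if that first phase is $j$. It is at least $-T$ if the phase was earlier, and it is $0$ otherwise. By privacy, its expectation is at most $2\delta T$. Hence

$$(p_j-p_{j-1})-Tp_{j-1}\le2\delta T.$$

Equivalently, $p_j+2\delta\le(T+1)(p_{j-1}+2\delta)$, so $p_r+2\delta\le2\delta(T+1)^r$. If no real token is opened, the two runs give the same output and one of them is wrong. Thus $1-p_r\le2\delta$, which proves the claim. ∎

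This bound concerns the token model only. It does not exclude other constant-round protocols for GCD.

## 8 SECURITY ANALYSIS

### 8.1 The Compiler

Fix $x$. Let $\mathcal D$ and $\mathcal P$ be the distributions of the queries in a plain batch and in a planted batch. Let $\mathcal C$ be the distribution of the queries in a plain batch, conditioned on rejection when screened against $f(x)$. The distribution $\mathcal D$ does not depend on $x$.

**Lemma 8.1 (One batch).** *Screening against $f(x)$ rejects with probability at least $\varepsilon$. The mixture $\mathcal M=(1-\varepsilon)\mathcal P+\varepsilon\mathcal C$ is within distance $2^{-\kappa}$ of $\mathcal D$.*

*Proof.* Let $\nu$ be the distribution of one dummy query. For a tuple $\vec q$ of queries, (M2) gives

$$\mathbb E\left[\frac M\Theta\,\mathbf 1_{\text{batch}=\vec q}\right]=\frac1\Theta\sum_{i=1}^T\alpha P_x(q_i)\prod_{j\ne i}\nu(q_j)=(1-\varepsilon)\mathcal P(\vec q).$$

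Let $\mathrm{Acc}(\vec q)$ be the probability that the batch equals $\vec q$ and is accepted. It is the same expectation with $\min(1,M/\Theta)$ in place of $M/\Theta$. Therefore $(1-\varepsilon)\mathcal P-\mathrm{Acc}$ is a nonnegative measure of total mass

$$\eta=\mathbb E[\max(0,M/\Theta-1)].$$

The count $M$ is binomial with parameters $T$ and $\alpha$, and $\Theta-\alpha T\ge\alpha\varepsilon T$. By Hoeffding's inequality,

$$\eta\le\frac T\Theta\Pr[M>\Theta]\le\alpha^{-1}e^{-2\alpha^2\varepsilon^2T}\le\alpha^{-1}e^{-2/\alpha}e^{-2\kappa}\le2^{-\kappa}.$$

The rejection probability is $\varepsilon+\eta$, so $\mathcal D=\mathrm{Acc}+(\varepsilon+\eta)\mathcal C$. It follows that

$$\mathcal M-\mathcal D=\big((1-\varepsilon)\mathcal P-\mathrm{Acc}\big)-\eta\,\mathcal C.$$

This is a difference of two nonnegative measures of mass $\eta$, so the distance is at most $\eta$. ∎

**Lemma 8.2 (All batches).** *The distribution*

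$$\mathcal L=\sum_{j=1}^r\Pr[\tau=j]\;\mathcal D^{j-1}\otimes\mathcal P\otimes\mathcal C^{r-j}$$

*is within distance $\varepsilon^r+2r2^{-\kappa}$ of $\mathcal D^r$.*

*Proof.* Expand $\mathcal M^r$ according to the last coordinate that uses the component $\mathcal P$:

$$\mathcal M^r=\sum_{j=1}^r(1-\varepsilon)\varepsilon^{r-j}\,\mathcal M^{j-1}\otimes\mathcal P\otimes\mathcal C^{r-j}+\varepsilon^r\mathcal C^r.$$

Let $\mathcal L'$ be $\mathcal L$ with each $\mathcal D$ replaced by $\mathcal M$. Since $\Pr[\tau=1]=(1-\varepsilon)\varepsilon^{r-1}+\varepsilon^r$, we get

$$\mathcal L'-\mathcal M^r=\varepsilon^r(\mathcal P\otimes\mathcal C^{r-1}-\mathcal C^r).$$

So $\mathcal L'$ is within $\varepsilon^r$ of $\mathcal M^r$. By Lemma 8.1, $\mathcal L$ is within $r2^{-\kappa}$ of $\mathcal L'$, and $\mathcal M^r$ is within $r2^{-\kappa}$ of $\mathcal D^r$. ∎

*Proof of Theorem 5.1 (security).* First suppose that every shallow step is evaluated ideally. The adversary sees its input shares, its shares of freshly shared values, the opened batches and the answers. Its fresh shares are uniform and independent of the shared values, because at least one server is honest.

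Modify the execution in two ways. Set $y=f(x)$ in phase $\tau$, and draw every later batch exactly from $\mathcal C$. By (M1), the first change matters with probability at most $2^{-\kappa}$. The first rejected batch, when there is one, has distribution $\mathcal C$. So the second change matters with probability at most $r(1-\varepsilon)^{\kappa/\varepsilon}\le r2^{-\kappa}$.

In the modified execution, the output is a fresh sharing of $f(x)$ and the batches have distribution $\mathcal L$. The batches no longer depend on the answers. Hence the answers are obtained from the batches by running $\mathsf{Solve}$ with independent coins.

The simulator samples $r$ plain batches, runs $\mathsf{Solve}$ on their queries, and supplies uniform intermediate shares. By Lemma 8.2, its error is at most $\varepsilon^r+(3r+1)2^{-\kappa}$.

Implementing the $O(r)$ shallow steps by Fact 3.1 adds $O(r)2^{-\kappa}$, by composition [10]. A choice of $\kappa=r\log_2(1/\varepsilon)+\log_2r+O(1)$ makes the total at most $2\varepsilon^r$. ∎

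### 8.2 The Lattice Mask

**Lemma 8.3 (Finishing a reduction).** *Fix $m$ and $\Phi$. There is a shallow map that takes a basis of defect at most $\Phi$ of a lattice in $\mathbb Q^m$, and returns the canonical basis and the change of basis.*

*Proof.* We use induction on the rank. Let $b_1,\dots,b_j$ be the basis. By the defect bound, $b_i$ is at distance at least $|b_i|/\Phi$ from the span of the other basis vectors. A shortest nonzero vector $v=\sum_i z_ib_i$ therefore satisfies

$$|z_i|\le\Phi|v|/|b_i|\le\Phi.$$

So $h_1$ can be selected from constantly many candidates. Moreover, $z_i\ne0$ implies $|v|\le|b_i|\le\Phi|v|$.

The coefficient vector $z$ of $h_1$ is primitive. From a fixed finite table, take a unimodular matrix that has $z$ as a column and acts only on the support of $z$. Applying it replaces vectors of length at least $|h_1|$ by vectors of length $O(|h_1|)$. The new basis thus contains $h_1$ and has defect $O(1)$.

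Project its other vectors orthogonally to $h_1$. This divides the determinant by $|h_1|$ and increases no length, so the projected basis has defect $O(1)$. Apply the induction hypothesis, lift the change of basis, and subtract the required multiples of $h_1$. Altogether we use constantly many arithmetic operations, comparisons and roundings. ∎

**Lemma 8.4.** *For fixed $m$, Figure 2 is a dominated mask for the canonical basis.*

*Proof.* **Sampling.** Row $i$ of a matrix in $S(B)$ ranges over the integer points of $(2me_i+[-1,1)^m)B$, where $e_i$ is the $i$th unit row vector. This region is a fundamental domain for the row lattice $2\mathbb Z^mB$, which has index $2^m\Delta$ in $\mathbb Z^m$. Hence

$$|S(B)|=(2^m\Delta)^m. \tag{2}$$

That row lattice contains $2\Delta\mathbb Z^m$. A uniform row $z\in\{0,\dots,2\Delta-1\}^m$ is therefore uniform modulo the lattice. Its representative in the fundamental domain is

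$$z-2\left\lfloor\frac{zB^{-1}-2me_i+(1,\dots,1)}2\right\rfloor B.$$

Thus uniform sampling from $S(B)$ is shallow. The other maps, apart from $\mathsf{Solve}$, are shallow by Section 3.1 and Lemma 8.3. The algorithm $\mathsf{Solve}$ runs in polynomial time, using a Hermite normal form followed by LLL.

**What is published.** For nonsingular $C$, the map $z\mapsto Cz\bmod D$ is a homomorphism from $(\mathbb Z/D\mathbb Z)^m$ onto $C\mathbb Z^m/D\mathbb Z^m$. The published vectors are independent and uniform in this group. In particular, the distribution of $\mathsf{Publish}(C)$ depends only on the lattice $C\mathbb Z^m$.

**Property (M1).** For a real query, the group has at most $D_0^m$ elements. If the samples fail to generate it, some nontrivial character is trivial on all of them. This has probability at most $D_0^m2^{-t}\le2^{-\kappa}$.

Otherwise $C'$ is a basis of $G\Lambda$, where $G=CB^{-1}\in\mathcal G$. Then $BC^{-1}C'=G^{-1}C'$ is a basis of $\Lambda$. Its defect is at most

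$$m^{-m}\,2^{m^2}|\det G|\le3^m2^{m^2},$$

so Lemma 8.3 returns $H$.

**Property (M2).** Column $i$ of a matrix in $S(H)$ has length at most $3m|h_i|<2^{a_i^*}$. Hence $S(H)\subseteq\mathrm{Box}(a^*)$. By (2) applied to $H$, the set $S(H)$ has density exactly $\beta$ in this box. Since $2^{a_i^*}\le6m|h_i|$,

$$|\mathrm{Box}(a^*)|=\prod_i(2^{a_i^*+1})^m\le\left((12m)^m2^{m^2}\Delta\right)^m.$$

It follows that $\beta\ge\beta_0$, so the coin in $\mathsf{Mark}$ is well defined. A dummy is marked with probability $A^{-m}\cdot\beta\cdot\beta_0/\beta=\alpha$. Conditioned on being marked, $W$ is uniform in $S(H)$.

Write $H=BJ$ with $J$ unimodular. The map $C\mapsto CJ$ is a bijection from $S(B)$ to $S(H)$ that preserves the column lattice. A marked dummy and a real query therefore have the same distribution. ∎

### 8.3 The Polynomial Mask

**Lemma 8.5.** *For a prime $p>d^3$, Figure 3 is a dominated mask for factoring monic squarefree polynomials of degree $d$.*

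*Proof.* The four maps are shallow by Section 3.1. To sample $\Gamma_w$ for a secret $w$, generate the maximum number of factors of each degree and replace the unused ones by $1$.

Let $g_1,\dots,g_l$ be the irreducible factors of $g$. By the Chinese remainder theorem, a uniform $\theta\in\mathbb F_p[X]/(g)$ has independent uniform components in the fields $\mathbb F_p[X]/(g_i)$. The polynomial $\chi(\theta)$ is the product of their characteristic polynomials.

**Property (M2).** Given $u$, a real query has distribution $\Gamma_{kc+u}$. Since $0\le kc_i\le kd$, every possible $kc+u$ is a possible dummy tag. A dummy is therefore marked with probability $(kd^2/(kd^2+kd))^d=\alpha$. Its tag is then distributed as $kc+u$.

**Property (M1).** Suppose $\mathsf{Solve}$ succeeds. The factor $g_i$ divides $\pi(\theta_j)$ exactly when $\pi$ is the minimal polynomial of the $i$th component of $\theta_j$. Each such minimal polynomial divides the query.

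The $j$th list thus groups the factors of $g$ according to these minimal polynomials. It has at most $l$ entries. It has exactly $l$ when the minimal polynomials are distinct, and it then equals $\{g_1,\dots,g_l\}$.

Given one component, its minimal polynomial has at most $d$ roots in the field of any other component. Two components therefore share a minimal polynomial with probability at most $d/p$. So each $j$ fails with probability at most $\binom d2d/p\le1/2$. Including failure of $\mathsf{Solve}$, the total is at most $2\cdot2^{-k}=2^{-\kappa}$. ∎

### 8.4 Proof of Theorem 5.2

Each part uses at most $2n$ parallel executions of Figure 1 and constantly many further shallow steps. Take $\varepsilon=1/(8n^2)$. The executions contribute error at most $4n\varepsilon^r\le n^{-r}/2$. We run the remaining steps with total error at most $n^{-r}/2$.

**Part 1** follows from Theorem 5.1 and Lemma 8.4.

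**Part 2.** The lattice $\{(Vu',Uv'):u'\equiv v'z\pmod N\}$ has basis $(VN,0),(Vz,U)$ and determinant $UVN$. It contains $e=(Vu,Uv)$, and $|e|^2\le2U^2V^2<UVN$.

Any lattice vector $e'$ independent of $e$ satisfies $|e||e'|\ge UVN$, so it is longer than $e$. Any lattice vector parallel to $e$ is an integer multiple of $e$, because $\gcd(u,v)=1$. Thus $h_1=\pm e$, and Part 1 gives $(u,v)$.

**Part 3.** Write Euclid's algorithm in terms of vectors $v_i=(t_i,\rho_i)$:

$$v_{-1}=(0,a),\qquad v_0=(1,b),\qquad v_{i+1}=v_{i-1}-\lfloor\rho_{i-1}/\rho_i\rfloor v_i.$$

It stops when $\rho_i=0$, after $O(n)$ steps. Consecutive vectors form bases of one lattice $\Lambda$ of determinant $a$, so each $v_i$ is primitive in $\Lambda$. The signs of the $t_i$ alternate, which gives $|t_i|\rho_{i-1}+|t_{i-1}|\rho_i=a$. For $i\ge0$ we therefore have $1\le|t_i|\le a$ and $|t_i|\rho_i\le a$.

Apply Part 1 in parallel to the lattices $\Lambda_j=\mathrm{diag}(2^j,2^n)\Lambda$, for $0\le j<2n$. Their determinants are $\Delta_j=2^{j+n}a$. We claim that for each $i\ge0$, the image $v$ of $v_i$ in some $\Lambda_j$ satisfies

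$$|v|^2\le\tfrac52\Delta_j. \tag{3}$$

If $\rho_i=0$, take $j=0$, for which $|v|^2\le a^2\le\Delta_0$. Otherwise $1<2^n\rho_i/|t_i|<2^{2n}$. Some $j$ then makes the absolute values of the two coordinates of $v$ differ by a factor of at most $2$. In that case $|v|^2$ is at most $5/2$ times their product, and the product is at most $\Delta_j$. This proves (3).

Write $v=z_1h_1+z_2h_2$ in the canonical basis of $\Lambda_j$. If $z_2=0$, primitivity gives $z_1=\pm1$. Otherwise $\Delta_j\le|h_1||v|$, so (1) gives $|h_2|\le(2/\sqrt3)|v|$. By Cramer's rule and (3),

$$|z_1|\le\frac{|v||h_2|}{\Delta_j}\le\frac5{\sqrt3}<3,\qquad |z_2|\le\frac{|h_1||v|}{\Delta_j}\le\frac52.$$

Now list all combinations with $|z_1|,|z_2|\le2$ for all $j$, undo the scalings, and add $v_{-1}$. This list of $50n+1$ vectors contains every $v_i$.

For each ordered pair of list positions, compute one Euclidean step in parallel, and record the first position that holds the result, if there is one. This defines a directed graph on pairs, with out-degree at most one. Euclid's algorithm is the path starting at $(v_{-1},v_0)$. Following that path takes logarithmic space, so it is shallow. The quotients and the remaining cofactors $(\rho_i-t_ib)/a$ are then computed in parallel.

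**Part 4.** One server first finds and announces $\phi_1,\dots,\phi_d$, by sampling polynomials and testing irreducibility. This is independent of the input, and fails with probability $2^{-\kappa}$ at polynomial cost.

Since $p>d$, the squarefree part of $g$ is $g_0=g/\gcd(g,g')$. To hide its degree, run Figure 1 with Lemma 8.5 once for every degree $j\in[d]$, in parallel. Execution $j$ receives $g_0$ if $\deg g_0=j$, and $\phi_j$ otherwise. Secretly select the relevant output. Find the multiplicities by testing, in parallel, which powers of each factor divide $g$.

The round and cost bounds follow from Section 9. ∎

## 9 COMPLEXITY ANALYSIS

**Lemma 9.1.** *Figure 1 uses $O(r)$ rounds and $\mathrm{poly}(n,r,1/\varepsilon)$ time and communication.*

*Proof.* To sample $\tau$, draw a uniform integer below $\varepsilon^{-r}$ and compare it with public thresholds. This is shallow.

Preparing a batch uses one call to $\mathsf{Mask}$ and $O(T\kappa/\varepsilon)$ parallel calls to $\mathsf{Dummy}$ and $\mathsf{Mark}$, followed by counting, biased coins and selection. This is shallow, as is the update of $y$. By Fact 3.1, a phase takes $O(1)$ rounds, including the announcement of the answers. The $T$ calls to $\mathsf{Solve}$ are local.

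Finally, $\kappa=O(r\log(1/\varepsilon))$ and $1/\alpha\le\mathrm{poly}(n,\kappa)$, so $T$ is polynomial in $n$, $r$ and $1/\varepsilon$. ∎

This completes the proofs of Theorems 5.1 and 5.2. All long sequential computation takes place inside $\mathsf{Solve}$, on opened data.

## 10 APPLICATION TO SECURE REGRESSION

**Corollary 10.1.** *Let $N$ be a public $n$-bit integer, and let $U,V$ be public bounds with $2UV<N$. Let $w\in\mathbb Q^d$ have numerators of absolute value at most $U$, and denominators at most $V$ and coprime to $N$. Suppose the servers hold additive shares of $w\bmod N$. In either setting of Section 4, they can compute shares of any shallow function of $w$ in $O(r)$ rounds, at cost $\mathrm{poly}(n,d,r)$ and with error $(d+1)n^{-r}$.*

*Proof.* Each server XOR-shares its additive shares, and their sum modulo $N$ is shallow. Apply Theorem 5.2(2) to all coordinates in parallel, and then evaluate the function by Fact 3.1. Run the two shallow steps with total error $n^{-r}$. ∎

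The servers can thus rank coefficients, round a model, or release only the sign of a prediction, starting from the residues alone. No adjugate or determinant has to accompany them.

In the encrypted setting of [3], one masked decryption converts a ciphertext into such shares. Security is then computational, and garbled circuits would also give constant rounds. The new feature of the corollary is that the step itself is statistically secure.

## 11 CONCLUSIONS

A mask that leaks can still give simulation security, provided that it is dominated in the sense of Definition 4.2. For semi-honest servers with an honest majority or ideal OT, this yields negligible error in any unbounded number of rounds for Euclid's algorithm, rational reconstruction, fixed-dimension lattice reduction, and polynomial factoring over large prime fields.

We have not obtained negligible error in a strictly constant number of rounds at polynomial cost. Proposition 7.1 shows that this would require leaving the token model. Lattices of growing dimension also remain open, since the fraction $\alpha$ covered by our mask is then no longer inverse polynomial.

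## REFERENCES

[1] M. Abadi, J. Feigenbaum, J. Kilian. On hiding information from an oracle. *JCSS*, 1989.

[2] S. Agrawal, Y. Ishai, D. Khurana, A. Paskin-Cherniavsky. Statistical randomized encodings: A complexity theoretic view. *ICALP*, 2015.

[3] A. Akavia, B. Galili, H. Shaul, M. Weiss, Z. Yakhini. Privacy preserving feature selection for sparse linear regression. *PoPETs*, 2024.

[4] J. Bar-Ilan, D. Beaver. Non-cryptographic fault-tolerant computing in a constant number of rounds of interaction. *PODC*, 1989.

[5] P. Beame, S. Cook, H. J. Hoover. Log depth circuits for division and related problems. *SIAM J. Comput.*, 1986.

[6] D. Beaver, S. Micali, P. Rogaway. The round complexity of secure protocols. *STOC*, 1990.

[7] M. Ben-Or, S. Goldwasser, A. Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. *STOC*, 1988.

[8] F. Blom, N. Bouman, B. Schoenmakers, N. de Vreede. Efficient secure ridge regression from randomized Gaussian elimination. *CSCML*, 2021.

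[9] A. Borodin, J. von zur Gathen, J. Hopcroft. Fast parallel matrix and GCD computations. *Information and Control*, 1982.

[10] R. Canetti. Security and composition of multiparty cryptographic protocols. *J. Cryptology*, 2000.

[11] D. Cantor, H. Zassenhaus. A new algorithm for factoring polynomials over finite fields. *Math. Comp.*, 1981.

[12] D. Catalano, R. Gennaro, S. Halevi. Computing inverses over a shared secret modulus. *EUROCRYPT*, 2000.

[13] B. Chor, O. Goldreich. An improved parallel algorithm for integer GCD. *Algorithmica*, 1990.

[14] R. Cramer, I. Damgård. Secure distributed linear algebra in a constant number of rounds. *CRYPTO*, 2001.

[15] P. Fallahpour, A. B. Grilo, G. Muguruza, M. Riahinia. Amplifying randomized encodings & applications. arXiv:2505.21442.

[16] I. Giacomelli, S. Jha, M. Joye, C. D. Page, K. Yoon. Privacy-preserving ridge regression with only linearly-homomorphic encryption. *ACNS*, 2018.

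[17] O. Goldreich, S. Micali, A. Wigderson. How to play any mental game. *STOC*, 1987.

[18] S. D. Gordon, C. Hazay, J. Katz, Y. Lindell. Complete fairness in secure two-party computation. *STOC*, 2008.

[19] R. Greenlaw, H. J. Hoover, W. Ruzzo. *Limits to Parallel Computation*. Oxford University Press, 1995.

[20] Y. Ishai, E. Kushilevitz. Perfect constant-round secure computation via perfect randomizing polynomials. *ICALP*, 2002.

[21] A. K. Lenstra, H. W. Lenstra, L. Lovász. Factoring polynomials with rational coefficients. *Math. Ann.*, 1982.

[22] L. Levin. Average case complete problems. *SIAM J. Comput.*, 1986.

[23] M. Mahajan, V. Vinay. Determinant: Combinatorics, algorithms, and complexity. *Chicago J. Theor. Comput. Sci.*, 1997.

[24] S. Mazloom, S. D. Gordon. Secure computation with differentially private access patterns. *CCS*, 2018.

[25] P. Mohassel, M. Franklin. Efficient polynomial operations in the shared-coefficients setting. *PKC*, 2006.

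[26] E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1978.

[27] B. Schoenmakers, T. Segers. Efficient extended GCD and class groups from secure integer arithmetic. *CSCML*, 2023.

[28] D. Shallcross, V. Pan, Y. Lin-Kriz. The NC equivalence of planar integer linear programming and Euclidean GCD. *FOCS*, 1993.

[29] P. Wang, M. Guy, J. Davenport. P-adic reconstruction of rational numbers. *SIGSAM Bulletin*, 1982.
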